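\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\operatorname{len}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf Worst-Case Path Length of Harmonic Navigation Functions\\
in Planar Point Worlds, with Application to Gain Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The harmonic navigation function of Loizou and Rimon needs no tuning: among $M$ obstacles, any gain $k>M$ brings the robot to its destination from almost every start. This paper determines how far the robot may have to travel. The setting is a kinematic robot in a planar point world, the gain is an integer, and length is measured relative to the initial distance. For $k=M+1$ the worst case is of order $M^2$. For $k=2M$ it is $M^{\gamma+o(1)}$, where $\gamma$ is the Carleson--Jones exponent of conformal mapping, known to lie between $0.23$ and $0.25$. Bounds that match up to an arbitrarily small power are proved for every $k>M$. They place the critical gain at $M^{1+\gamma}$: smaller powers allow unbounded detours, and larger powers give asymptotically shortest paths. A gain schedule with bounded detour is given for point obstacles discovered on the fly. The analysis also shows that the longest steepest descent path of a polynomial of degree $n$, with zeros and starting point in the unit disc, has length $n^{\gamma+o(1)}$.
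\end{abstract}

\section{Introduction}

\noindent A navigation function \cite{KR} encodes a motion planning problem in a potential whose negated gradient leads to the destination. The original construction has a gain that must be tuned to the workspace. Loizou and Rimon \cite{LR} removed this step. They map the workspace to a plane with $M$ point obstacles \cite{NT} and use there a harmonic potential that is valid for every gain $k>M$. They note that $k=M+1$ suffices, and that special arrangements have degenerate saddles.

These guarantees concern arrival and say nothing about the distance travelled. Since the obstacle count is enough to certify arrival, it is natural to ask whether it also certifies a short path, and at what gain. Let $L(M,k)$ be the worst ratio of path length to initial distance in the point world. For integers $k>M\ge1$ we show that
\[
L(M,k)\approx 1+\frac{Mk}{(k-M)^2}\,m^{\gamma},\quad m=\min(M,k-M),
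\]
up to a factor $C_\eps m^{\eps}$ for every $\eps>0$. Here $\gamma$ is the growth exponent for the length of equipotentials of connected plane sets \cite{CJ}. The rational factor measures the size of the region in which the obstacles can overpower the destination. The factor $m^\gamma$ comes from a fractal path that can be hidden in a perturbed degenerate saddle.

The closest earlier result that we know is due to Roy \cite{Roy}. For a polynomial of degree $n$ with zeros in the unit disc, he bounds by $\pi n$ the length of a steepest descent path that starts in the convex hull of the zeros. For a related shortest path problem of Erd\H{o}s, Pendyala \cite{Pen} obtains the bounds $c\sqrt{\ln n}$ and $\pi n$, the first by a maze and Faber polynomials. Roy's argument counts crossings with lines, so it does not distinguish one gradient line from all $n$ lines of the same phase. In robotics, the description of harmonic paths as lines of constant phase is used in \cite{FPL}, where lengths are evaluated numerically. The exponent $\gamma$ is known to govern Littlewood's problem on spherical derivatives of polynomials \cite{BSL}.

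For a kinematic robot in a planar point world with integer gain, this paper contributes:
\begin{itemize}
\item The worst-case path length for all $k>M$, up to an arbitrarily small power of $m$
\item The worst-case excursion away from the destination, up to a constant factor
\item The critical exponent $1+\gamma$ for the gain
\item A gain schedule whose detour stays bounded however many obstacles are discovered
\item The sharp exponent $\gamma$, in place of $1$, for steepest descent paths of polynomials
\end{itemize}

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:constr} constructs worlds with long paths, and section \ref{sec:analysis} proves the matching upper bounds. Gain selection is treated in section \ref{sec:design}, and conclusions are drawn in section \ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

\noindent This section fixes the notation, the model and the results quoted from the literature.

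{\bf Basic terminology:} The plane is identified with $\mathbb C$. We write $D(c,r)$ for a closed disc, $\mathbb T$ for the unit circle, $\len$ for length and $\mathsf T_j$ for the Chebyshev polynomial of degree $j$. Zeros are counted with multiplicity. Constants $C,c>0$ may change from line to line and are absolute unless indicated. Throughout, $0<\eps<1/10$.

The mean of $\ln|w-a|$ over $\partial D(c,r)$ is $\ln\max(r,|a-c|)$. Hence, for a nonzero polynomial $G$ and $\kappa\ge1$,
\begin{equation}\label{eq:doubling}
\ln\frac{\max_{D(c,\kappa r)}|G|}{\max_{D(c,r)}|G|}
\le\kappa\sum_{G(a)=0}\min\Big(1,\frac r{|a-c|}\Big).
\end{equation}

{\bf Point world:} The destination is the origin, and the obstacles are distinct nonzero points $P_1,\dots,P_M$. The potential of \cite{LR} is
\[
\phi_k(h)=\ln|h|^2-\frac1k\sum_{i=1}^M\ln|h-P_i|^2 .
\]
As in the controllers of \cite{LR}, $k>M$ is an integer. We set
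\[
s=k-M,\qquad m=\min(M,s).
\]

{\bf Robot model:} The robot moves in the direction $-\nabla\phi_k$ at any positive speed. This covers the kinematic law of \cite{LR} applied in the point world. A \emph{path} is a compact arc of such a trajectory avoiding the origin, and $h_0$ is its initial point. All lengths are measured in the point world. A navigation transformation adds its own distortion, which is not considered here.

{\bf The exponent $\gamma$:} Let $\Sigma$ be the class of univalent maps $g(w)=w+O(1)$ of $\{|w|>1\}$. With $j$ real, define
\begin{equation}\label{eq:gamma}
\gamma=\limsup_{j\to\infty}\frac{\ln\sup_{g\in\Sigma}\len g\big((1+\tfrac1j)\mathbb T\big)}{\ln j}.
\end{equation}
This is the value $B_b(1)$ of the universal integral means spectrum \cite{CJ,Mak}. It satisfies $\gamma>0.23$ \cite{BSS} and $\gamma<1/4$ \cite{BIPS}. Apart from the numerical gain rules of section \ref{sec:design}, our arguments do not depend on these precise values.

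{\bf Classical tools:} Besides Koebe's theorems we use the following facts; see \cite{AIM} for the first two and \cite{Ran} for the third.
\begin{enumerate}
\item The $K$-quasiconformal homeomorphisms of $\mathbb C$ that fix $0$, and whose maximum modulus on $\mathbb T$ lies between fixed positive constants, are uniformly bi-H\"older on bounded sets.
\item If $\mu$ has compact support and $\|\mu\|_\infty<1$, then $\bar\partial H=\mu\,\partial H$ has a unique quasiconformal solution $H(z)=z+O(1/z)$. It depends holomorphically on $\mu$, and every locally Lipschitz solution is a holomorphic function of $H$.
\item (Beurling--Nevanlinna) If $u\le1$ is subharmonic in the unit disc and $\inf_{|w|=r}u\le0$ for all $r<1$, then $u(w)\le\frac4\pi\arctan\sqrt{|w|}\le2\sqrt{|w|}$.
\end{enumerate}

{\bf Problem statement:} Determine the \emph{detour} and the \emph{overshoot}
\[
L(M,k)=\sup\frac{\len(\text{path})}{|h_0|},\quad
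R(M,k)=\sup\frac{\max_{\text{path}}|h|}{|h_0|},
\]
where the suprema run over all arrangements of $M\ge1$ obstacles and all paths.

Almost every trajectory reaches the destination \cite{LR}, and paths depend continuously on $h_0$. So $L\ge1$, and both suprema are unchanged if only trajectories that arrive are counted.

\section{Construction of Point Worlds with Long Paths}
\label{sec:constr}

\noindent We first restate the problem for polynomials. An \emph{ascent arc} of a polynomial $F$ is a compact smooth arc on which $FF'\ne0$, $\arg F$ is constant and $|F|$ increases.

\begin{lemma}\label{lem:invert}
$L(M,k)$ and $R(M,k)$ are the suprema of
\[
|y_0|\int_\Gamma\frac{|dy|}{|y|^2}\qquad\text{and}\qquad\frac{|y_0|}{\min_\Gamma|y|}
\]
over all ascent arcs $\Gamma$, with initial point $y_0$, of polynomials of degree at most $k$ that are divisible by $y^s$.
\end{lemma}
\begin{proof}
Put $y=1/h$, $y_i=1/P_i$ and
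\begin{equation}\label{eq:F}
F(y)=y^s\prod_{i=1}^M(y-y_i).
\end{equation}
Then $\phi_k=-\frac2k\ln|F|+\text{const}$. Inversion is conformal, so paths correspond to ascent arcs of $F$. Constant multiples of the polynomials \eqref{eq:F} are dense in the stated class, and an ascent arc varies continuously in $C^1$ with the polynomial.
\end{proof}

The long path will follow a fractal curve. The next lemma is the snowflake construction of Carleson and Jones \cite{CJ}. A proof is included because we need uniformity in $\delta$.

\begin{lemma}\label{lem:snow}
There is $K=K(\eps)$ such that for every small $\delta>0$ some $K$-quasiconformal homeomorphism $\Psi$ of $\mathbb C$ is conformal on $\{\ln|w|>-\delta\}$ and satisfies $\Psi(0)=0$, $\frac1{20}\le|\Psi'(\infty)|\le\frac1{10}$ and $\len\Psi(\mathbb T)\ge c_\eps\delta^{\eps-\gamma}$.
\end{lemma}
\begin{proof}
Choose a large $j$ and $g\in\Sigma$, translated so as to omit $0$, such that $\varphi(w)=g((1+\frac1j)w)$ has $\len\varphi(\mathbb T)\ge j^{\gamma-\eps/2}$. Koebe's theorem gives
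\begin{equation}\label{eq:koebe}
(|w|-1)^2\le|w\,g(w)|\le(|w|+1)^2 .
\end{equation}
So $|\varphi|\le5$ on $\mathbb T$, and $|\varphi|>2j^{-3}$ on $\{\ln|w|\ge-\frac1{2j}\}$. Extend $\varphi$ from the latter set to a quasiconformal homeomorphism of $\mathbb C$ that is the identity on $D(0,j^{-3})$, and let $K$ be its dilatation.

The map $\varphi_\nu(w)=\varphi(w^\nu)^{1/\nu}$ is also $K$-quasiconformal. It is the identity for $\ln|w|\le-3\ln j/\nu$ and is conformal for $\ln|w|>-1/(2j\nu)$. With $J=\lceil100j\ln j\rceil$, define
\[
\Psi_0=\varphi,\qquad\Psi_l(w)=\Psi_{l-1}\big(e^{i\theta_l}\varphi_{J^l}(w)\big).
\]
By induction, $\Psi_l$ is $K$-quasiconformal, and is conformal for $\ln|w|>-1/(2jJ^l)$. Indeed, $\varphi_{J^l}$ is the identity on a disc, and $\Psi_{l-1}$ is conformal on the complement of that disc.

On $\mathbb T$, for $\nu=J^l$, we have $|\ln|\varphi_\nu||\le0.03/(jJ^{l-1})$ and $|\varphi_\nu'(w)|\ge|\varphi'(w^\nu)|/5$. By Koebe distortion, the value of $|\Psi_{l-1}'|$ at $e^{i\theta_l}\varphi_\nu(w)$ is comparable to its value at the nearest point of $\mathbb T$. Averaging over $\theta_l$ gives a choice with
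\[
\len\Psi_l(\mathbb T)\ge c\,j^{\gamma-\eps/2}\len\Psi_{l-1}(\mathbb T).
\]
For large $j$ the factor exceeds $J^{\gamma-\eps}$. Also $1\le|\Psi_l'(\infty)|\le2$. Take $\Psi=\Psi_l/20$ for the largest $l$ with $2jJ^l\le1/\delta$.
\end{proof}

Next, a piece of this curve is turned into a level line that survives exponentially small perturbations.

\begin{lemma}\label{lem:maze}
Fix $\eps$. For all large integers $N$ there is a polynomial $f_0$ of degree $o(N)$, with $|f_0|\le e^{o(N)}$ on $D(0,200)$, that has the following property. Let $g$ be holomorphic with $|g-f_0|\le(2/3)^N$ on $D(0,\frac12)$. Then for every real $\theta$ near $0$ there is an arc in $D(0,\frac12)$ of length at least $N^{\gamma-2\eps}$, on which $g'\neq0$, that $g$ maps bijectively onto $[-\frac14,\frac14]+i\theta$.
\end{lemma}
\begin{proof}
Constants in this proof depend on $\eps$. Apply Lemma \ref{lem:snow} with $\delta=N^{\eps-1}$ and put $\Omega_x=\Psi(\{\ln|w|<x\delta\})$. By \eqref{eq:koebe}, $\Omega_1\subset D(0,\frac12)$. Let $\psi$ map $\Omega_0$ conformally onto the unit disc with $\psi(0)=0$. By reflection, $\chi=\psi\circ\Psi$ extends to a $K$-quasiconformal map of $\mathbb C$ that is conformal for $|\ln|w||<\delta$. Hence $\psi=\chi\circ\Psi^{-1}$ is conformal on $\Omega_1$. The H\"older bounds give $|\psi|\le C$ on $\Omega_1$, $D(0,c)\subset\Omega_0$, and
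\[
\psi(\Omega_{1/4})\supset\{\ln|w|<2\sigma\},\qquad\sigma=\delta^{C}.
\]

Expand $\psi=\sum c_\nu\mathsf F_\nu$ in Faber polynomials, where
\[
c_\nu=\frac1{2\pi i}\oint\frac{\chi(w)\,dw}{w^{\nu+1}},\quad
\mathsf F_\nu(z)=\frac1{2\pi i}\oint\frac{w^\nu\Psi'(w)\,dw}{\Psi(w)-z}.
\]
Integrating over $\ln|w|=\frac34\delta$ and $\ln|w|=\frac12\delta$ respectively gives $|c_\nu\mathsf F_\nu|\le\delta^{-C}e^{-\nu\delta/4}$ on $\Omega_{1/4}$. So a partial sum $p_1$ of degree $O(\delta^{-1}\ln N)$ is within $\sigma^2$ of $\psi$ there. Let $p_2$ be a polynomial of degree $O(\ln N)$ that is within $\sigma^2$ of $-i\log w$ on $D(1,\frac12)$.

Rotate $\psi$ at the outset so that $Z(t)=\psi^{-1}(e^{it})$, for $-\frac14\le t\le\frac14$, traces at least $1/13$ of the length of $\Psi(\mathbb T)$. Set $f_0=p_2\circ p_1$. Its degree is $o(N)$ and $|f_0|\le N^C$ on $D(0,c)$, so $|f_0|\le e^{o(N)}$ on $D(0,200)$.

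The map $Z$ is univalent on the rectangle $|\re t|\le\frac13$, $|\im t|\le\sigma$, and there $g(Z(t))=t+O(\sigma^2)$. By Rouch\'e's theorem and Cauchy's estimate, $g\circ Z$ has an inverse branch $\iota$ on $|\re t|\le\frac14$, $|\im t|\le\sigma/4$, with $\iota(t)=t+O(\sigma^2)$ and $\iota'=1+O(\sigma)$. For $|\theta|\le\sigma/4$, Koebe distortion shows that the arc $Z(\iota(t+i\theta))$ has length at least
\[
c\int_{-1/4}^{1/4}|Z'(t)|\,dt\ge cN^{(1-\eps)(\gamma-\eps)}\ge N^{\gamma-2\eps}.
\]
\end{proof}

We call this arc the \emph{maze}. It is now placed in a degenerate saddle, and the saddle is then moved far from the start.

\begin{proposition}\label{prop:lower}
For all integers $k>M\ge1$,
\[
L(M,k)\ge c_\eps\frac{Mk}{s^2}m^{\gamma-2\eps},\qquad R(M,k)\ge c\,\frac{k^2}{s^2}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: The saddle.} Let $N\ge N_0(\eps)$ be large and put $\rho_1=\frac12\min(1,N/s)$, so that $|w^{\pm s}|\le e^N$ on $D(1,\rho_1)$. Let $B(w)$ be $w^s$ times the Taylor polynomial of $w^{-s}$ at $1$ of degree $N-1$. Write $w=1+\rho z$ with $\rho=10^{-8}\rho_1$. Cauchy's estimates give $|B-1|\le1600^{-N}$ for $|z|\le200$. Define
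\[
f=f_0+z^N,\qquad F_1(w)=B(w)\big(1+400^{-N}f(z)\big).
\]
Then $w^s$ divides $F_1$ and $\deg F_1\le s+2N$. On $|z|\le200$, uniformly in $s$,
\[
g:=400^N\log F_1=f\cdot\big(1+O(2^{-N})\big)+O(4^{-N}).
\]
So Lemma \ref{lem:maze} applies to $g$. Choose $\theta$ so that the level set $\{\im g=\theta\}$ contains no critical point in this disc. A regular level line of a harmonic function cannot remain in a compact set. We may therefore prolong the maze in the direction of decreasing $\re g$ until it first meets $|z|=100$, at a point $z_0$. Traversed from $z_0$, this is an ascent arc $\Gamma_1$ of $F_1$.

On $2\le|z|\le200$ we have $g-i\theta=z^N(1+o(1))$. Thus a branch of $(g-i\theta)^{1/N}$ tends to $z$, with all derivatives, near $3\le|z|\le100$. In that annulus the level set consists of crosscuts with curvature $o(1)$ and direction within $o(1)$ of radial. So $\Gamma_1$ follows one such crosscut and then remains in $|z|\le3$.

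\emph{Step 2: Bounded $M/s$.} If $m\ge2N_0$, take $N=\lfloor m/2\rfloor$. Then $\deg F_1\le k$, and Lemma \ref{lem:invert} with $y=w$ gives
\[
L\ge c\rho N^{\gamma-2\eps}\ge c_\eps\frac ms\,m^{\gamma-2\eps}.
\]
If $m<2N_0$, the final bound follows from $L\ge1$. Together with $R\ge1$, this proves both claims when $M/s\le C_\eps$, with constants depending on $\eps$.

\emph{Step 3: Large $M/s$.} Take $N=\max(s,N_0)$, so that $\rho=10^{-8}/2$ and $\deg F_1\le3N$. Let $e^{i\alpha}=1+o(1)$ be the initial unit tangent of the curve $1-z/z_0$, $z\in\Gamma_1$. Introduce the coordinate $x=e^{i\alpha}/(1-z/z_0)$. Then
\[
w=w_0\Big(1-\frac{x_0}x\Big),\quad w_0=1+\rho z_0,\quad x_0=\frac{\rho z_0e^{i\alpha}}{w_0},
\]
and $10^{-7}\le|x_0|\le10^{-6}$.

Parametrize the crosscut by the arclength $u\le1$ of $1/x$. The curvature bound gives $1/x=u+o(1)u^2$, that is, $x=1/u+o(1)$. The rest of $\Gamma_1$ lies in $|x-1|\le\frac1{10}$. Given an integer $j\ge2$, discard the part $u<j^{-2}$. The remaining arc $\Gamma_2$ of the $x$-plane starts near $j^2$ and stays within $\frac1{10}$ of $I=[1,j^2]$.

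We now replace the M\"obius map $x\mapsto w$ by a polynomial of degree $O(j)$. Let $V$ be the $\frac3{10}$-neighborhood of $I$, and set
\[
Y(x)=\mathsf T_j\Big(1-\frac{2(x-1)}{j^2}\Big),\qquad U(x)=\frac{1-Y(x)}{x-1}.
\]
Markov's inequality gives $|Y^{(\nu)}|\le2^\nu$ on $I$ for all $\nu\ge0$. Hence $|Y|\le e^{0.6}<2$ and $|U|\le C/|x|$ on $V$. Convexity of $\mathsf T_j$ on $[1,\infty)$ gives $Y(0)\ge3$, so $U(0)\ge2$. The polynomial
\[
E=\big(U/U(0)\big)^2\big(Y/Y(0)\big)^l
\]
therefore has $E(0)=1$, and $|E|\le C(2/3)^l|x|^{-2}$ on $V$. It follows that
\[
W(x)=w_0\Big(1-\frac{x_0}x\Big)\big(1-E(x)\big)
\]
is a polynomial of degree at most $(l+2)j$ with $W(x_0)=0$. Moreover $W=w_0(1-x_0/X)$, where
\[
X(x)=\frac{x}{1+E(x)(x/x_0-1)}.
\]
Fix an absolute constant $l$ such that $|X(x)-x|\le\frac1{100}$ on $V$. By Rouch\'e's theorem and Cauchy's estimate, $X$ has an inverse branch along $\Gamma_2$ that moves points by at most $\frac1{100}$ and has derivative within $\frac1{10}$ of $1$.

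The polynomial $F(y)=F_1(W(y+x_0))$ is divisible by $y^s$ and has the ascent arc $X^{-1}(\Gamma_2)-x_0$. This arc starts at $|y|\ge j^2/2$, and its part in $|y|\le2$ has length at least $cN^{\gamma-2\eps}$. Take $j=\lfloor M/(3(l+2)N)\rfloor$. Then $\deg F\le k$, and $j\ge\max(2,c_\eps k/s)$ when $M/s$ is large. Lemma \ref{lem:invert} gives $L\ge cj^2N^{\gamma-2\eps}$ and $R\ge j^2/4$. Fixing one value of $\eps$ makes the constant for $R$ absolute.
\end{proof}

\section{Path Length Analysis}
\label{sec:analysis}

\noindent This section shows that the construction cannot be substantially improved. The main step is a local length bound, Proposition \ref{prop:local}. An ascent arc is short wherever the derivative of the polynomial resembles an exponential. Where it does not, the zeros of the derivative give rise to small components of sublevel sets, and we begin by bounding their total size.

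\subsection{Components of Sublevel Sets}

The next proof uses the wringing deformation of Branner and Hubbard \cite{BH}. Quasiconformal deformation is combined with the maximum principle in \cite{EH} for lemniscates and in \cite{BMS} for Julia sets. For equal levels $v_j$ the statement is close to Littlewood's problem \cite{BSL}. Here the levels are arbitrary.

\begin{lemma}\label{lem:islands}
Let $q$ be a polynomial of degree $n\ge3$ with zeros in $D(0,5)$. Let $\Delta_j\subset D(0,6)$ be pairwise disjoint, where $\Delta_j$ is a component of $\{|q|<v_j\}$. If $\Delta_j$ contains the open disc of radius $\rho_j$ about a zero $a_j$, then $\sum\rho_j\le C_\eps n^{\gamma+\eps}$.
\end{lemma}
\begin{proof}
Scale $q$ to have leading coefficient $12^{-n}$. Then $|q|<1$ on $D(0,6)$, which contains all critical points. Adding small components, assume that every zero lies in some $\Delta_j$. Let $\omega=v_j$ on $\Delta_j$ and $\omega=\min(|q|,1)$ elsewhere. This function is positive and Lipschitz.

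For $\re\tau>0$, the map $G_\tau=q\,\omega^{\tau-1}$ has Beltrami coefficient
\[
\frac{\tau-1}{\tau+1}\cdot\frac{\overline{q'/q}}{q'/q}
\]
on $\{|q|<1\}\setminus\bigcup\Delta_j$, and $0$ elsewhere. Let $H_\tau=z+O(1/z)$ be the quasiconformal map with this coefficient. Then $q_\tau=G_\tau\circ H_\tau^{-1}$ is entire, and is a polynomial of degree $n$ by its growth.

The function $q^{1/n}$ maps $\{|q|>1\}$ conformally onto $\{|w|>1\}$, and $H_\tau$ is conformal on $\{|q|>1\}$. So $\Lambda_\tau=\{|q_\tau|=2\}$ is the image of $2^{1/n}\mathbb T$ under a map in $12\Sigma$. Its diameter is at most $C$, and by \eqref{eq:gamma} its length is at most $C_\eps n^{\gamma+\eps/2}$. Let $d_j$ be the distance from $H_\tau(a_j)$ to $\Lambda_\tau$. Since $H_\tau$ is conformal on $\Delta_j$, Koebe's theorem gives
\[
S(\tau):=\sum\rho_j|H_\tau'(a_j)|\le4\sum d_j\le Cn .
\]
Each $H_\tau'(a_j)$ is holomorphic in $\tau$, so $S$ is bounded and subharmonic. Also $S(1)=\sum\rho_j$. Choose $\tau_0\in(0,1)$ with $v_j^{\tau_0}\ge\frac12$ for all $j$. By the maximum principle it suffices to bound $\sum d_j$ when $\re\tau=\tau_0$.

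For such $\tau$ we have $|q_\tau|\ge\frac12$ on $\partial H_\tau(\Delta_j)$. By Schwarz's lemma, $|q_\tau|<\frac12$ on $D(H_\tau(a_j),d_j/5)$. These discs therefore lie in the respective sets $H_\tau(\Delta_j)$ and are disjoint. Those with $d\le d_j<2d$ lie within $3d$ of $\Lambda_\tau$, in a set of area at most $Cd(\len\Lambda_\tau+d)$. They contribute at most $C(\len\Lambda_\tau+1)$ to $\sum d_j$. There are $O(\ln n)$ dyadic ranges above $1/n$, and the terms with $d_j<1/n$ contribute at most $1$.
\end{proof}

\subsection{Heavy Squares}

In this subsection and the next, $p$ is a polynomial of degree $n\ge3$ with zeros in $D(0,5)$. A \emph{square} is a half-open dyadic square of side at most $2^{-10}$. For a square $T$ with center $c_T$ and side $t_T$, we write $rT$ for the disc $D(c_T,rt_T)$.

\begin{definition}
Let $K\ge1$ and let $b$ be the number of zeros of $p$ in $50T$. The square $T$ is \emph{$K$-heavy} if $b\ge1$ and
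\[
\max_{1000T}|p|\le e^{Kb}\max_{200T}|p| .
\]
\end{definition}

\begin{lemma}\label{lem:heavy}
The sides of all $K$-heavy squares sum to at most $C_\eps K^3n^{\gamma+\eps}$.
\end{lemma}
\begin{proof}
There are at most $Cn$ heavy squares of each side, so the sides below $1/n$ contribute at most $C$. Divide the other heavy squares into $O(\ln^2n)$ classes, according to the side $t$ and the power of two $\beta$ with $\beta\le b<2\beta$. From one class, keep a fixed proportion whose discs $1000T$ are disjoint.

For each kept $T$, choose $\beta$ zeros in $50T$ and move them to their centroid $a_T$. This device is familiar from the approximation of subharmonic functions \cite{Yul}. Call the new polynomial $q$. The first order terms cancel, so outside the interiors of the discs $200T$,
\[
\Big|\ln\Big|\frac{q(w)}{p(w)}\Big|\Big|\le C\beta\sum_T\frac{t^2}{|w-c_T|^2}\le C\beta\ln n .
\]
Here we used that there are at most $n$ centers, and that the $j$th nearest is at distance at least $ct\sqrt j$.

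Fix $T$. Let $\mathcal M(r)=\ln\max_{D(a_T,r)}|q|$ and $r_1=250t$. Since $200T\subset D(a_T,r_1)$ and $D(a_T,3r_1)\subset1000T$,
\[
\mathcal M(3r_1)-\mathcal M(r_1)\le K'\beta,\qquad K'=2K+C\ln n.
\]
As a function of $\ln r$, $\mathcal M$ is convex with slope at least $\beta$. Its slope is therefore at most $K'\beta$ for $r\le r_1$.

Let $\rho=cr_1/K'^3$, and let $\Delta_T$ be the component of $\{\ln|q|<\mathcal M(\rho)\}$ that contains $a_T$. It contains the open disc of radius $\rho$ about $a_T$. Suppose that it leaves $D(a_T,r_1)$. Then it meets every smaller concentric circle, and the Beurling--Nevanlinna estimate for $\ln|q|-\mathcal M(\rho)$ gives
\[
\beta\le\mathcal M(e\rho)-\mathcal M(\rho)\le2\sqrt{e\rho/r_1}\;K'\beta\ln(r_1/\rho).
\]
This is false when $c$ is small. So the sets $\Delta_T\subset D(a_T,r_1)$ are disjoint. By Lemma \ref{lem:islands} with $\eps/2$, the sides in the class sum to at most $C_\eps K'^3n^{\gamma+\eps/2}$. Summing over the classes completes the proof.
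\end{proof}

The zeros of $p$ far from a square $Q$ produce the field $A_Q(w)=\sum_{a\notin10Q}1/(w-a)$. It is nearly constant on the pieces of an economical partition.

\begin{lemma}\label{lem:partition}
Up to a finite set, $Q$ is a disjoint union of squares $S$ with $t_S\le t_Q/128$ and $\sum t_S\le Ct_Q\ln^3n$, such that on $100S$
\begin{equation}\label{eq:far}
|A_Q-A|\le\tfrac14|A|+2/t_Q,\qquad A=A_Q(c_S).
\end{equation}
\end{lemma}
\begin{proof}
If $|A_Q|\le1/t_Q$ on $2Q$, use the squares of side $t_Q/128$. Otherwise $|A_Q|>1/t_Q$ somewhere in $2Q$, while $|A_Q|\le n/t_Q$ on $9Q$. By Jensen's formula, $A_Q$ has $O(\ln n)$ zeros in $4Q$. Let $d(w)$ be the smaller of $t_Q$ and the distance from $w$ to these zeros. Dividing them out and applying Harnack's inequality gives $|A_Q'/A_Q|\le C\ln n/d$ on $2Q$.

Take the maximal squares $S\subset Q$ with $t_S\le c\,d(c_S)/\ln n$. For small $c$ they satisfy \eqref{eq:far}. Maximality gives $d(c_S)\le Ct_S\ln n$, so there are $O(\ln^3n)$ of them of each side.
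\end{proof}

\subsection{The Local Length Bound}

Let $\Gamma$ be a piecewise smooth arc that a nonconstant polynomial $f$ maps injectively into a line. We discard from $\Gamma$ the zeros of $f'$. Suppose that
\begin{equation}\label{eq:comp}
\tfrac12|f'|\le|p|\le2|f'|\quad\text{on }D(0,2).
\end{equation}
Injectivity is used only through the following inequality, valid for Borel sets $E\subset\Gamma\cap D(0,2)$:
\begin{equation}\label{eq:key}
\int_E|p|\,|dz|\le2\operatorname{diam}f(E).
\end{equation}

\begin{lemma}\label{lem:flat}
Let $S$ be a square with $2S\subset D(0,2)$, let $E\subset\Gamma\cap S$ be a Borel set, and let $A\in\mathbb C$. Suppose that
\[
|p(w)|\le2|p(z)|\exp\big(\re[A(w-z)]+\tfrac12|A||w-z|\big)
\]
for all $z\in E$ and $w\in2S$. Then $\len E\le Ct_S$.
\end{lemma}
\begin{proof}
If $|A|t_S\le1$, then $\max_{2S}|p|\le C\inf_E|p|$, and \eqref{eq:key} gives the claim. Otherwise put $w_0=c_S-2t_S\bar A/|A|$. The segment from $z\in E$ to $w_0$ makes an angle of at most $30^\circ$ with $-\bar A$. Along it $|p(w)|\le2|p(z)|e^{-|A||w-z|/3}$, so
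\[
|f(z)-f(w_0)|\le C|p(z)|/|A|.
\]
By \eqref{eq:key}, each set $E\cap\{e^j\le|p|<e^{j+1}\}$ has length at most $C/|A|$. The hypothesis, applied to pairs of points of $E$, shows that at most $C|A|t_S$ of these sets are nonempty.
\end{proof}

\begin{proposition}\label{prop:local}
Let a nonconstant polynomial $f$, of any degree, map a piecewise smooth arc $\Gamma$ injectively into a line. If $N\ge1$ and
\[
\max_{D(c,8r)}|f'|\le e^N\max_{D(c,r)}|f'|,
\]
then $\len(\Gamma\cap D(c,r))\le C_\eps\,rN^{\gamma+\eps}$.
\end{proposition}
\begin{proof}
\emph{Step 1: Choice of $p$.} Normalize so that $c=0$, $r=1$ and $\max_{D(0,1)}|f'|=1$. By Jensen's formula, $f'$ has $O(N)$ zeros in $D(0,5)$. Write $f'=BG$, where $B$ is monic with these zeros. Then $|G|\le e^N$ on $D(0,8)$, and Harnack's inequality gives $|G|\ge e^{-CN}$ on $D(0,2)$.

Let $G_d$ be the Taylor polynomial of $G$ at $0$ of degree $d-1$, and put
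\[
p=B\cdot\big(G_d+(z/3)^d\big).
\]
For $d=\lceil CN\rceil$ with $C$ large, \eqref{eq:comp} holds. Also $|G_d|\le2e^N<(4/3)^d$ on $|z|=4$. By Rouch\'e's theorem all zeros of $p$ lie in $D(0,5)$, and $3\le n=\deg p\le CN$.

\emph{Step 2: An inductive claim.} Let $\lambda\ge2$ be an integer and $K=C_1\lambda\ln n$, with $C_1$ a large absolute constant. Let $\mathcal H(Q)$ be the total side of the $K$-heavy squares contained in $Q$. We claim that if $Q\subset D(0,\frac32)$ and $10Q$ contains fewer than $\lambda^i$ zeros of $p$, then
\begin{equation}\label{eq:claim}
\len(\Gamma\cap Q)\le(C\ln^3n)^{i+1}\big(t_Q+\mathcal H(Q)\big).
\end{equation}
Take $S$ and $A$ from Lemma \ref{lem:partition}. Factor $p=p_{\rm near}p_{\rm far}$, where $p_{\rm near}$ has the zeros in $10Q$, so that $p_{\rm far}'/p_{\rm far}=A_Q$. For $z\in\Gamma\cap S$, let $0<d_1\le d_2\le\cdots$ be the distances from $z$ to the near zeros. Put $\sigma=4(1+\ln n)/|A|$, with $\sigma=\infty$ if $A=0$.

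Consider first the points with $d_j>j\sigma$ for all $j$. They have $\sum1/d_j\le|A|/4$, so
\[
|p_{\rm near}(w)|\le|p_{\rm near}(z)|\,e^{|A||w-z|/4}.
\]
By \eqref{eq:far} and Lemma \ref{lem:flat}, these points have total length at most $Ct_S$. If $i=0$ there are no other points, and \eqref{eq:claim} follows.

\emph{Step 3: The remaining points.} Let $i\ge1$. For any other $z$, let $b$ be the largest $j$ with $d_j\le j\sigma$, and set
\[
b'=\min(b,\lambda^{i-1})\ge b/\lambda,\qquad\rho=\min(d_{b'},t_S).
\]
Let $T$ be the square containing $z$ with $\rho/40<t_T\le\rho/20$. Then $T\subset S$, and $10T$ contains fewer than $\lambda^{i-1}$ zeros.

If $\rho<t_S$, then $T$ is heavy. To see this, note that $50T$ contains at least $b'$ zeros and that $\rho\le b\sigma$. By \eqref{eq:far}, the oscillation of $\ln|p_{\rm far}|$ on $1000T\subset100S$ is at most $C(|A|\rho+1)\le Cb\ln n$. By \eqref{eq:doubling} and the maximality of $b$,
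\[
\ln\frac{\max_{1000T}|p_{\rm near}|}{\max_{200T}|p_{\rm near}|}
\le Cb+C\sum_{j>b}\frac\rho{d_j}\le Cb\ln n .
\]
The sum of the two bounds is at most $Kb'$, as required.

The squares $T$ with $\rho=t_S$ have total side at most $Ct_S$. The maximal squares among all the $T$ are disjoint and cover the remaining points. They satisfy
\[
\sum t_T\le Ct_S+\mathcal H(S),\qquad\sum\mathcal H(T)\le\mathcal H(S).
\]
Applying the case $i-1$ to each of them and summing over $S$ proves \eqref{eq:claim}.

\emph{Step 4: Conclusion.} Take $\lambda=\lceil n^\eps\rceil$ and $i=\lfloor1/\eps\rfloor+1$, so that $\lambda^i>n$. Cover $D(0,1)$ by squares of side $2^{-10}$. By \eqref{eq:claim} and Lemma \ref{lem:heavy}, the length is at most $C_\eps n^{\gamma+5\eps}$. Replace $\eps$ by $\eps/5$.
\end{proof}

\begin{corollary}
Consider polynomials of degree $n$ with zeros in $D(0,1)$. The supremum of the lengths of steepest descent paths of their moduli that start in $D(0,1)$ is $n^{\gamma+o(1)}$.
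\end{corollary}
\begin{proof}
Such a path stays in $D(0,1)$, since the gradient points outward outside the disc. By \eqref{eq:doubling}, Proposition \ref{prop:local} applies with $N=8n$. Conversely, apply Lemma \ref{lem:maze} with $N=n$, $g=f_0+z^n$ and $\theta=0$. The maze is an ascent arc of $g+1$, whose zeros lie in $D(0,2)$ by Rouch\'e's theorem. Reverse the arc and rescale.
\end{proof}

\subsection{Bounds in the Point World}

We return to the polynomial \eqref{eq:F} and an ascent arc $\Gamma$, scaled so that $|y_0|=1$. Define
\[
N(t)=s+\sum_{i=1}^M\frac t{t+|y_i|}.
\]
The sum is a smoothed count of the obstacles beyond distance $1/t$. The next lemma shows that the robot can only get that far if $N(t)$ is small. It is related to Lorentz's estimate for incomplete polynomials \cite{Lor}.

\begin{lemma}\label{lem:budget}
If $\Gamma$ meets $D(0,t)$, then $N(t)\le8k\sqrt t$. In particular, $|y|\ge(s/8k)^2$ on $\Gamma$.
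\end{lemma}
\begin{proof}
Since $N(t)\le k$, assume that $t\le\frac12$. Put $F^*(x)=x^s\prod(x-|y_i|)$. The arc meets each circle $|y|=x$, $t\le x\le1$, no later than it meets $|y|=t$. As $|F|$ increases along it, $|F^*(x)|\le|F^*(-t)|$ on $[t,1]$. Chebyshev's inequality for growth outside an interval gives
\[
\frac{|F^*(-2t)|}{|F^*(-t)|}\le\mathsf T_k\Big(1+\frac{6t}{1-t}\Big)\le e^{k\sqrt{24t}}.
\]
The left side equals $2^s\prod\big(1+t/(t+|y_i|)\big)\ge2^{N(t)}$, and $\sqrt{24}<8\ln2$.
\end{proof}

For $0<\theta\le\frac12$, call a point \emph{$\theta$-deflected} if $\sum|y|/|y-y_i|>\theta s$. At all other points $|yF'/F-s|\le\theta s$, so the robot heads within an angle $\arcsin\theta$ of the destination. There $|h|$ decreases by at least $\sqrt{1-\theta^2}$ per unit length. If the deflected part of a path has length $\ell$, it follows that
\begin{equation}\label{eq:total}
\len(\text{path})\le\ell+\frac{|h_0|+\ell}{\sqrt{1-\theta^2}}.
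\end{equation}

\begin{lemma}\label{lem:deflect}
If $s\ge M$, then $\ell\le C_{\eps,\theta}M^{1+\gamma+\eps}|h_0|/s$.
\end{lemma}
\begin{proof}
Take $|h_0|=1$. By Lemma \ref{lem:budget}, $|y|\ge2^{-8}$ on $\Gamma$. Fix an annulus $t/2<|y|\le t$ and put $\sigma=t(1+\ln M)/(\theta s)$. For each deflected $y$ in the annulus there is $j\ge1$ such that $D(y,j\sigma)$ contains at least $j$ of the $y_i$. Otherwise we would have $\sum1/|y-y_i|\le\theta s/t$.

As in Cartan's lemma, choose disjoint discs of this kind greedily by decreasing radius. Their triples cover the deflected points of the annulus and have total radius at most $3M\sigma$. The polynomial $F'$ has $s-1$ zeros at the origin and $M$ others. By \eqref{eq:doubling}, Proposition \ref{prop:local} applies to each tripled disc with
\[
N=8(M+6sM\sigma/t)\le CM(1+\ln M)/\theta .
\]
Using it with $\eps/2$, the deflected part of $\Gamma$ in the annulus has length at most $C_{\eps,\theta}\,tM^{1+\gamma+\eps}/s$. Multiply by $4/t^2$ to return to the $h$-plane, and sum over dyadic $t\ge2^{-8}$.
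\end{proof}

\begin{theorem}\label{thm:main}
Let $k>M\ge1$ be integers, $s=k-M$ and $m=\min(M,s)$. For a kinematic robot in a planar point world and every $\eps>0$,
\[
c_\eps\Big(1+\frac{Mk}{s^2}m^{\gamma-\eps}\Big)\le L(M,k)\le
C_\eps\Big(1+\frac{Mk}{s^2}m^{\gamma+\eps}\Big),
\]
and $c\,(k/s)^2\le R(M,k)\le64\,(k/s)^2$.
\end{theorem}
\begin{proof}
The lower bounds follow from Proposition \ref{prop:lower} and $L\ge1$. The upper bound on $R$ is Lemma \ref{lem:budget}. It remains to bound $L$ from above.

\emph{Case 1: $s\ge M$.} Combine \eqref{eq:total} and Lemma \ref{lem:deflect} with $\theta=\frac12$, and use $M/s\le Mk/s^2$.

\emph{Case 2: $s<M$.} By Cauchy's estimate, \eqref{eq:doubling} and $F(0)=0$,
\begin{align*}
\max_{D(0,8t)}|F'|&\le t^{-1}\max_{D(0,9t)}|F|\le t^{-1}e^{18N(t)}\max_{D(0,t)}|F|\\
&\le e^{18N(t)}\max_{D(0,t)}|F'| .
\end{align*}
By Proposition \ref{prop:local} and Lemma \ref{lem:budget}, the annulus $t/2<|y|\le t$ contributes at most $C_\eps t^{-1}(k\sqrt t)^{\gamma+\eps}$ to $\int_\Gamma|dy|/|y|^2$. The sum over dyadic $t\ge(s/8k)^2$ is at most $C_\eps(k/s)^2s^{\gamma+\eps}$, and $k<2M$.
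\end{proof}

\section{Gain Design}
\label{sec:design}

\subsection{Global Sensing}

When all obstacles are known, Theorem \ref{thm:main} gives the cost of each choice of gain.

\begin{corollary}
$L(M,M+1)$ lies between $cM^2$ and $CM^2$. For $k=M+\lceil M^\kappa\rceil$ with $\kappa\ge0$ fixed, as $M\to\infty$,
\[
L(M,k)=\begin{cases}
M^{2-(2-\gamma)\kappa+o(1)},&0\le\kappa\le1,\\
M^{1+\gamma-\kappa+o(1)},&1\le\kappa\le1+\gamma,\\
1+o(1),&\kappa>1+\gamma .
\end{cases}
\]
\end{corollary}
\begin{proof}
Only the last case is not contained in Theorem \ref{thm:main}. There, Lemma \ref{lem:deflect} and \eqref{eq:total} give $\limsup L\le(1-\theta^2)^{-1/2}$ for every $\theta\in(0,\frac12]$. Let $\theta\to0$.
\end{proof}

Since $0.23<\gamma<1/4$, the rule $k=M+\lceil M^{5/4}\rceil$ gives asymptotically shortest paths in every point world, while $k=M+\lceil M^{1.23}\rceil$ allows arbitrarily large detours. Like the rule of \cite{LR}, the first of these uses only the obstacle count.

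\subsection{Local Sensing}

Now let obstacles be added to the potential as they are discovered, as in \cite{LR}. We assume that the point world coordinates stay fixed and that discovered obstacles are remembered. The positions of the finitely many obstacles and their discovery times are arbitrary.

\begin{proposition}
Suppose that the gain is $k(n)=n+\lceil(n+1)^{9/4}\rceil$ while $n$ obstacles are known. Then the kinematic robot travels a total distance of at most $C|h_0|$, where $C$ is absolute.
\end{proposition}
\begin{proof}
Take $\theta=\frac12$ and fix $\eps<\frac14-\gamma$. While no obstacle is known there is no deflection. Suppose that the phase with $n\ge1$ known obstacles starts at distance $r_n$ from the destination. By Lemma \ref{lem:deflect}, its deflected length is at most $a_nr_n$, where $a_n=Cn^{\gamma+\eps-5/4}$ is summable. The distance grows only at deflected points, so $r_n\le|h_0|\prod_j(1+a_j)\le C|h_0|$. The total deflected length is therefore at most $C|h_0|$. Inequality \eqref{eq:total} holds for the concatenated path and gives the claim.
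\end{proof}

\section{Conclusions}
\label{sec:concl}

\noindent For the harmonic navigation function in a planar point world, the obstacle count controls the length of the kinematic path as well as its convergence. The smallest integer gain can send the robot of order $M^2$ times farther away than it started. A gain of $2M$ bounds this overshoot, but still admits fractal paths near degenerate saddles. These become negligible when the gain grows like a power of $M$ above $1+\gamma$, and not for any power below it.

The results are worst-case statements. The arrangements of section \ref{sec:constr} are finely tuned and say nothing about typical worlds. Questions left open include the removal of the factors $m^{\pm\eps}$, the optimal schedule under local sensing, and length bounds for the dynamic controller.

\end{document}
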